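# How Deep Can a Self-Programming Network Freeze? A Sharp Threshold for Increasingly Cold Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many levels of the Uezu–Coolen self-programming network can be frozen at once, when each level of couplings is colder than all faster variables. For any number of levels we prove an inequality which every frozen phase must satisfy. We then consider infinite hierarchies, with summable weights and noise levels tending to zero, the network size being sent to infinity first. For these we identify an explicit temperature $T_\star\in[0,\infty]$, defined by an integral test of iterated-logarithm type. Cooling at fixed temperature ratios freezes all levels if and only if $T_\star>0$. Whenever all levels are frozen, the overlap $q_\infty$ which survives on every time-scale obeys $q_\infty^2\ge T/T_\star$. At the onset of permanent memory this is an equality, provided that the equilibrium is unique there. We construct hierarchies which attain the bound, and in which infinitely many phase transitions accumulate at a jump of $q_\infty$.

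## 1. Introduction

This paper concerns recurrent networks whose couplings evolve slowly under a noisy Hebbian rule. With a single slow time-scale, the stationary state is described by a moment of a spin-glass partition function, whose order is a ratio of two temperatures [2, 3]. Uezu and Coolen [1] divided the couplings into $L$ levels with widely separated time-scales and temperatures $T_1,\dots,T_L$. Their replica-symmetric solution has one overlap $q_\ell$ per level, and a sequence of phases $SG_n$ in which exactly the first $n$ levels are frozen. They computed phase diagrams for $L=2$ and $L=3$. We ask how far this sequence can be continued. Can a programme of finite total strength be frozen on all time-scales, and if so, how much must it remember?

Rigorous solutions are known for $L=1$ [4] and for temperatures which increase with the time-scale [5, 6]. These works treat finitely many levels. The closest precedents for our question lie elsewhere. For integer temperature ratios, the single-site problem of [1] is a hierarchical ferromagnet in replica space, of the type introduced by Dyson [7]. Dyson showed that this ferromagnet has a borderline case, with a logarithmic factor in the couplings, where the magnetisation jumps [8]. A related jump occurs in the inverse-square chain [9], for which Imbrie and Newman conjectured the exact size [10]. Bäumler and Hutchcroft obtained the borderline and the exact jump for hierarchical percolation [11]. These results suggested the form of ours.

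In those models the couplings are prescribed. Here each effective coupling is proportional to an overlap which has to be found variationally, and any level can melt discontinuously, taking all slower levels with it. The block sizes are also arbitrary real numbers, so that in general there is no underlying ferromagnet.

We assume throughout that $T>T_1>T_2>\cdots$. Theorem 1 bounds the number of frozen levels for any $L$. For infinite hierarchies with summable weights and $T_\ell\to0$, Theorem 2 gives the lower bound $q_\infty^2\ge T/T_\star$ when all levels are frozen. Theorem 3 shows that $T_\star>0$ is necessary and sufficient for permanent memory at low temperature, and finds the exact jump when the critical equilibrium is unique. Theorem 4 constructs hierarchies which attain the bound.

## 2. Model Definitions

There are $N$ neurons $\sigma_i=\pm1$, at temperature $T_0=T=1/\beta$. Each pair $i<j$ is allocated independently to level $\ell\le L$ with probability $\epsilon_\ell>0$. Level $\ell$ has decay rate $\mu_\ell>0$ and temperature $T_\ell$. We put $M_0=1$ and
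$$m_\ell=\frac{T_{\ell-1}}{T_\ell}>1,\qquad M_\ell=m_1\cdots m_\ell,\qquad \delta_\ell=M_\ell-M_{\ell-1},$$
$$\omega_\ell=\frac{\epsilon_\ell}{\mu_\ell},\qquad t_\ell=\frac{\beta\omega_\ell}{M_\ell},\qquad s_\ell=\sum_{k\ge\ell}t_k. \tag{1}$$
Thus $s_\ell=\beta\pi_\ell$ in the notation of [1]. Whenever $T$ varies, the ratios $m_\ell$ and the weights $\omega_\ell$ are held fixed.

Let $\mathbb E_\ell$ average the level-$\ell$ variables $\beta J_{ij}$ as independent centred Gaussians of variance $t_\ell/(\epsilon_\ell N)$. Up to normalisation, the nested equilibration of [1] is
$$F_0=\log 2^{-N}\sum_\sigma e^{\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j},\qquad F_\ell=\frac1{M_\ell}\log\mathbb E_\ell\, e^{M_\ell F_{\ell-1}}. \tag{2}$$
Given the slower levels, level $\ell$ has density $e^{M_\ell(F_{\ell-1}-F_\ell)}$ relative to its Gaussian law. Given all couplings, the neurons have their Gibbs distribution. We write $\langle\cdot\rangle_\ell$ for the average over two copies which share the levels $\ge\ell$ and are otherwise conditionally independent. Their overlap is $R=\sigma\cdot\sigma'/N$. An overline averages over the allocation.

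An *infinite hierarchy* consists of ratios $m_\ell>1$ and weights $\omega_\ell>0$ with $M_\ell\to\infty$ and $\sum_\ell\omega_\ell<\infty$. The following definitions apply to finite and infinite hierarchies.

For a sequence $1\ge q_1\ge q_2\ge\dots\ge0$, put $h_\ell=s_\ell q_\ell$ and
$$x(h)=1+\sum_\ell\delta_\ell\mathbf 1_{h<h_\ell},\qquad w(h)=\int_0^hx=h+\sum_\ell\delta_\ell\min(h,h_\ell). \tag{3}$$
With primes denoting $y$-derivatives, define $\Phi(h,y)$ by
$$\partial_h\Phi+\tfrac12\big(\Phi''+x\,\Phi'^2\big)=0,\qquad \Phi(h,y)=\log\cosh y-\tfrac h2\quad(h\ge h_1). \tag{4}$$
Where $x$ is constant, $e^{x\Phi}$ solves the backward heat equation. For $h>0$, therefore, $\Phi$ is given by finitely many nested Gaussian integrals. Section 3.1 shows that it extends continuously to $h=0$. Put
$$\psi(q)=\Phi(0,0),\qquad \mathcal P(q)=\psi(q)-\tfrac14\sum_\ell\delta_\ell s_\ell q_\ell^2. \tag{5}$$
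For finite $L$, $\mathcal P$ is $-\beta$ times the replica-symmetric free energy of [1], up to a constant.

An *equilibrium* is a maximiser of $\mathcal P$. Level $\ell$ is *frozen* if $q_\ell>0$. An infinite hierarchy has *permanent memory* if $q_\infty=\lim_\ell q_\ell>0$.

**Proposition 1.** *For finite $L$ and all $m_\ell>1$, we have $\overline{F_L}/N\to s_1/4+\max\mathcal P$ as $N\to\infty$. If the equilibrium is unique, then $\overline{\langle R^2\rangle_\ell}\to q_\ell^2$ for every $\ell$.*

The proof applies known interpolation methods and is given in Appendix A. By Section 3.2, as $L\to\infty$ the equilibria of the truncations of an infinite hierarchy accumulate only at equilibria of that hierarchy. Our infinite hierarchies thus describe the network in the limit $N\to\infty$ followed by $L\to\infty$.

We shall also use
$$W(s)=s+\sum_\ell\delta_\ell\min(s,s_\ell),\qquad W_b(h)=bW(h/b),\qquad D_\ell=\sum_{k\ge\ell}\delta_ks_k.$$
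Here $W_b$ is the function $w$ of the constant sequence $b$. The function $W$ is concave, with slope $M_\ell$ on $(s_{\ell+1},s_\ell)$, so
$$W(s_\ell)=M_{\ell-1}s_\ell+D_\ell=\beta\sum_{k\ge\ell}\omega_k<\infty. \tag{6}$$

## 3. The Single-Site Problem

### 3.1. General Properties

Write $u=\Phi'$. Let $B$ be a standard Brownian motion, and consider
$$dX_h=x(h)\,u(h,X_h)\,dh+dB_h. \tag{7}$$

**Lemma 1.** *Let $h>0$.*

*(a) The function $u(h,\cdot)$ is odd, increasing, and concave on $y\ge0$, with $|u|<1$. Increasing the $h_\ell$ increases $u$ on $y\ge0$.*

*(b) Along (7), $u(h,X_h)$ is a martingale with differential $u'\,dB$. Moreover,*
$$u'(h,y)+x(h)u(h,y)^2=1+\sum_{k:\,h_k>h}\delta_k\,\mathbb E\big[u(h_k,X_{h_k})^2\,\big|\,X_h=y\big], \tag{8}$$
*and this expression is nondecreasing in $|y|$.*

*Proof.* For $h$ bounded away from zero, all $y$-derivatives of $u$ are bounded. We have $\partial_hu+\frac12u''+xuu'=0$, and $u=\tanh y$ for $h\ge h_1$. This gives the martingale property and $|u|<1$. Each Gaussian step preserves the evenness and convexity of $\Phi$.

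The function $v=u''$ solves $\partial_hv+\frac12v''+xuv'+3xu'v=0$ and vanishes at $y=0$. As in [12], the maximum principle gives $v\le0$ on $y\ge0$. If $\tilde x\ge x$, the difference $d=\tilde u-u$ satisfies
$$\partial_hd+\tfrac12d''+\tilde x\tilde u\,d'+\tilde xu'd=-(\tilde x-x)uu'\le0\qquad(y\ge0),$$
so the same principle gives $d\ge0$ there.

The left side of (8) is $-2\partial_h\Phi$. It is a martingale along (7) wherever $x$ is constant. It equals $1$ for $h\ge h_1$, and gains $\delta_ku^2$ as $h$ decreases through $h_k$. This proves (8). Finally, $|X|$ is a reflected diffusion, and two copies of it can be coupled so as to remain ordered. Hence (8) is nondecreasing in $|y|$. ∎

By (8), $0\le-\partial_h\Phi\le x/2$. Since $x$ is integrable at zero, $\Phi$ extends continuously to $h=0$. It may have a corner there, whose size we measure by
$$\alpha=\limsup_{(h,y)\to(0,0)}u(h,y).$$

**Lemma 2.** *Equation (7) has a weak solution with $X_0=0$ such that $U_h=u(h,X_h)$ tends to $\alpha$ almost surely as $h\to0$.*

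*Proof.* Start (7) from a sequence of points tending to $(0,0)$ along which $u\to\alpha$. The drifts are bounded by the locally integrable function $x$, so the laws of $(X,B)$ are tight. Any limit solves (7) from $X_0=0$ and has $\mathbb EU_h=\alpha$. The bounded martingale $U$ has a limit as $h\to0$. This limit is at most $\alpha$ and has mean $\alpha$, so it equals $\alpha$. ∎

We fix such a solution and put $\Gamma(h)=\mathbb EU_h^2$. This function is continuous and nondecreasing, with $\Gamma(0)=\alpha^2$. The martingale property gives
$$\mathbb E[X_hU_h]=\mathbb E[B_hU_h]+\int_0^hx\Gamma=\int_0^h\big(\mathbb Eu'(r,X_r)+x(r)\Gamma(r)\big)\,dr. \tag{9}$$

### 3.2. The Saddle-Point Equations

We use the control representation and convexity argument of [13, 14]. For any bounded progressive process $V$, Itô's formula and $2uV-u^2\le V^2$ give
$$\Phi(0,0)\ge\mathbb E\,\Phi\Big(h,B_h+\int_0^hxV\Big)-\frac12\,\mathbb E\int_0^hxV^2, \tag{10}$$
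with equality for $V=U$.

Consider a second sequence $(\tilde h_\ell)$, with the same ratios but possibly different weights. Apply (10) to $\tilde\Phi$ with $V=U$ and $h\ge\max(h_1,\tilde h_1)$. At this $h$ we have $\tilde\Phi=\Phi$, and we bound this convex function below by its tangent at $X_h$. Since $\mathbb E[U_rU_h]=\Gamma(r)$ for $r\le h$, the result is
$$\tilde\psi-\psi\ \ge\ \frac12\int(\tilde x-x)\Gamma\ \ge\ \frac12\sum_\ell\delta_\ell(\tilde h_\ell-h_\ell)\Gamma(h_\ell). \tag{11}$$

Thus $\psi$ is nondecreasing, and $|\tilde\psi-\psi|\le\frac12\sum\delta_\ell|\tilde h_\ell-h_\ell|$. It follows that $\mathcal P$ is continuous under coordinatewise convergence, so equilibria exist. It also follows that $\mathcal P$ depends continuously on $(\beta\omega_\ell)\in\ell^1$, uniformly in $q$. Under $\ell^1$ convergence of these weights, therefore, *limits of equilibria are equilibria*. Since $q_\infty=\inf_\ell q_\ell$, the map $q\mapsto q_\infty$ is upper semicontinuous.

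Choosing $\tilde q_\ell=\Gamma(h_\ell)$ in (11) gives $\mathcal P(\tilde q)-\mathcal P(q)\ge\frac14\sum\delta_\ell s_\ell(\tilde q_\ell-q_\ell)^2$. Every equilibrium consequently satisfies
$$q_\ell=\Gamma(h_\ell),\qquad q_\infty=\alpha^2. \tag{12}$$

### 3.3. Dependence on the Temperature

**Lemma 3.** *If $T'<T$, any equilibria at these temperatures satisfy $h_\ell\le h'_\ell$ for all $\ell$, and $q_\infty\le q'_\infty$. The equilibrium is unique for all but countably many $T$, and wherever $\max\mathcal P$ is differentiable in $T$.*

*Proof.* For finitely many levels, $\Gamma$ depends continuously on the $h_k$, so (11) gives $\partial\psi/\partial h_\ell=\frac12\delta_\ell\Gamma(h_\ell)$. By Lemma 1(a) and comparison of the reflected diffusions $|X|$, this derivative is nondecreasing in every $h_k$. Hence $\psi$ is supermodular. By continuity, this remains true for infinitely many levels.

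We now apply the lattice argument of [15]. In terms of $r=q/T$ we have $\mathcal P=\psi-TQ$, where $Q=\frac14\sum\delta_\ell\pi_\ell r_\ell^2$ and neither $\psi$ nor $Q$ depends on $T$. Let $r,r'$ be equilibria at $T\ge T'$, and put
$$\Delta=Q(r)-Q(r\wedge r')=Q(r\vee r')-Q(r')\ge0.$$
Optimality and supermodularity give
$$T\Delta\le\psi(r)-\psi(r\wedge r')\le\psi(r\vee r')-\psi(r')\le T'\Delta.$$
If $T'<T$, then $\Delta=0$ and $r\le r'$. Lemma 1(a) and (12) then give $q_\infty\le q_\infty'$.

If $T'=T$ and $r\ne r'$, then $r\wedge r'$ and $r\vee r'$ are equilibria with different values of $Q$. They give two lines of different slopes which touch $\max\mathcal P$ from below, so this function has a corner. The corresponding open intervals of $Q$ are disjoint for different $T$, so there are only countably many. ∎

## 4. Limits on the Depth of Freezing

### 4.1. The Phase $SG_n$

The strength of the levels from $\ell$ onwards, measured against the noise of the preceding level, is
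$$G_\ell=\frac1{T_{\ell-1}}\sum_{k\ge\ell}\omega_k=M_{\ell-1}W(s_\ell).$$

**Theorem 1.** *Let all $m_\ell>1$, with $L$ finite or infinite. If level $n$ is frozen in some equilibrium, then $G_\ell\ge1$ for all $\ell\le n$, and*
$$\sum_{\ell\le n}\Big(1-\frac1{m_\ell}\Big)\frac{e^{-2G_\ell}}{G_\ell}\le1. \tag{13}$$

*Proof.* Put $p_\ell=M_\ell^{-1}(1+\sum_{k\le\ell}\delta_kq_k)$. This weighted average decreases from $p_0=1$, satisfies $p_\ell\ge q_\ell$, and obeys
$$p_{\ell-1}-p_\ell=(1-1/m_\ell)(p_{\ell-1}-q_\ell).$$
Fix $\ell\le n$ and work at $h=h_\ell>0$. Abbreviate
$$M=M_{\ell-1}=x(h),\qquad p=p_{\ell-1},\qquad \chi=u'(h,0),\qquad A=\mathbb E[X_hU_h].$$
By (8) and (12), the integrand in (9) equals $M_kp_k$ on $(h_{k+1},h_k)$. Hence $A\le p\,w(h)\le p\,q_\ell W(s_\ell)$, that is,
$$MA\le p\,q_\ell G_\ell\le p^2G_\ell.$$

Concavity gives $u^2\le\chi yu$, so $q_\ell\le\chi A$. As $q_\ell>0$, we obtain $\chi\ge M/(pG_\ell)$. On the other hand, the function $u'+Mu^2$ is smallest at $y=0$ and has mean $Mp$. Thus $\chi\le Mp$, and $p^2G_\ell\ge1$.

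The monotonicity of the same function gives $u''\ge-2Muu'$ for $y\ge0$, whence $u'\ge\chi e^{-2Myu}$ for all $y$. By Jensen's inequality,
$$M(p-q_\ell)=\mathbb Eu'(h,X_h)\ge\chi e^{-2MA}.$$
We have shown that
$$p_{\ell-1}^2G_\ell\ge1,\qquad p_{\ell-1}-p_\ell\ge\Big(1-\frac1{m_\ell}\Big)\frac{e^{-2p_{\ell-1}^2G_\ell}}{p_{\ell-1}G_\ell}. \tag{14}$$
Now use $p_{\ell-1}\le1$ and sum over $\ell$. ∎

### 4.2. The Temperature $T_\star$

From here on the hierarchy is infinite. Define
$$\mathcal E(M)=2M\sum_k\omega_k\Big(1-\frac M{M_k}\Big)_+,\qquad T_\star=\sup\Big\{\theta>0:\int_1^\infty e^{-\mathcal E(M)/\theta}\,\frac{dM}M<\infty\Big\}, \tag{15}$$
with $\sup\emptyset=0$. For integer ratios, $\mathcal E(M_\ell)$ is the energy needed to reverse a block of $M_\ell$ replicas of one neuron in the fully ordered state. We write $\kappa=\sqrt{T/T_\star}\in[0,\infty]$.

The following form of Kolmogorov's test is proved in Appendix B.

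**Lemma 4.** *(a) Almost surely, $\limsup_{h\to0}\pm B_h/W_b(h)=\kappa/\sqrt b$. If $\kappa<\infty$, then $W_b(h)/\sqrt h\to\infty$ as $h\to0$.*

*(b) If $c>0$ and $\sum_\ell(1-1/m_\ell)e^{-cG_\ell}<\infty$, then $\kappa^2\le2c$.*

### 4.3. The Lower Bound on the Overlap

**Theorem 2.** *If every level of an infinite hierarchy is frozen in an equilibrium $q$, then*
$$q_\infty^2\ge T/T_\star. \tag{16}$$
*In particular, only finitely many levels are frozen when $T\ge T_\star$.*

*Proof.* Suppose first that $q_\infty=0$. Then $p_\ell\to0$, and (14) gives $G_\ell\to\infty$. For any $c>0$ and all large $\ell$, it also gives
$$p_{\ell-1}-p_\ell\ge(1-1/m_\ell)e^{-cG_\ell}.$$
The left side is summable, so Lemma 4(b) gives $\kappa=0$, as required.

Suppose next that $q_\infty=\alpha^2>0$. By Lemma 2, almost surely $U_h>0$ for all small $h$. Since $U_h$ has the sign of $X_h$,
$$0<X_h=B_h+(\alpha+o(1))\,w(h)\qquad(h\to0).$$
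For any $b>q_\infty$ we have $w\le W_b$ near zero. Lemma 4(a) therefore gives $\kappa/\sqrt b\le\alpha$. Letting $b\downarrow q_\infty$ proves (16).

The last assertion follows because $q_\infty\le q_1<1$. ∎

## 5. Permanent Memory

### 5.1. A Criterion on a Single Scale

A level could melt discontinuously, so the converse requires the global optimality of $q$ as well as equations (12).

**Lemma 5.** *Let $0<b<a<1$. There is $\varepsilon>0$, depending only on $a$ and $b$, such that an equilibrium has $q_\infty\ge b$ whenever the following hold for some $H>0$:*

1. *$q_\ell\ge b$ whenever $s_\ell>H$;*
2. *$u(H,\varepsilon W_b(H))\ge\sqrt a$;*
3. *$\sup_{h\le H}\sqrt h/W_b(h)\le\varepsilon$ and $\mathbb P\big(\sup_{h\le H}|B_h|/W_b(h)>\sqrt b\big)\le\varepsilon$.*

*Proof.* Choose $0<\eta<\min\{b,(a-b)^2/16\}$ such that $(1-\eta)^2\sqrt a\ge\sqrt b+2\eta$. Put $\varepsilon=\eta^7$ and $v=(1-\eta)\sqrt a$.

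*Step 1: the noise.* For $z>0$, let $\mathcal N_z$ be the event that
$$|B_h|\le(\sqrt b+\eta)(W_b(h)-z)_++\eta^4z/8\qquad\text{for all }h\le H.$$
Where $W_b(h)\ge z/\eta$, this inequality follows from $|B_h|\le\sqrt b\,W_b(h)$. On the remaining range, $\sqrt h\le\varepsilon z/\eta$. Condition 3 and Doob's inequality thus give
$$\mathbb P(\mathcal N_z^c)\le\varepsilon+64\varepsilon^2\eta^{-10}<\eta^2/2.$$

*Step 2: a trial sequence.* Suppose that $q_\infty<b$, and let $n$ be the first level with $q_n<b$. Put $D=D_n>0$. Let $k\ge n$ be the last level with $D_k\ge\eta D$, and put $\underline h=\eta s_k$. By condition 1, $\underline h<H$.

For the rest of the proof, $x,w,\Phi,u,\Gamma$ refer to the sequence $q^\eta=q\vee\eta$. From (3),
$$w\ge W_b-D,\qquad w\ge\eta W_b,\qquad w(\underline h)\ge\eta D_k\ge\eta^2D. \tag{17}$$
By condition 2 and Lemma 1(a), $u(H,y)\ge\sqrt a$ for $y\ge(1-\eta)\eta w(H)$.

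*Step 3: propagation.* We claim that $u(h,\eta w(h))>v$ on $[\underline h,H]$. Otherwise let $h_0<H$ be the largest point of this interval where the claim fails, and put $w_0=w(h_0)$. By continuity and concavity,
$$u(h,y)\ge(1-\eta)v\ge\sqrt b+2\eta\qquad\text{for }h\in[h_0,H],\quad y\ge(1-\eta)\eta w(h).$$
Start a solution $Y$ of (7) at $Y_{h_0}=\eta w_0$. Take $z=w_0+D$, so that $z\le2w_0/\eta^2$. On $\mathcal N_z$, (17) gives
$$|B_h-B_{h_0}|\le(\sqrt b+\eta)(w(h)-w_0)+\eta^2w_0/2\qquad(h_0\le h\le H).$$
As long as $Y$ stays above the curve $(1-\eta)\eta w$, we therefore have $Y_h\ge\eta w(h)-\eta^2w_0/2$. This is strictly above the curve, so on $\mathcal N_z$ the curve is never reached. Hence
$$u(h_0,\eta w_0)=\mathbb Eu(H,Y_H)\ge\sqrt a-2\,\mathbb P(\mathcal N_z^c)>\sqrt a-\eta^2>v,$$
a contradiction.

*Step 4: the overlap at $\underline h$.* Write $\underline w=w(\underline h)$. By Step 3, $\Phi(\underline h,y)\ge\Phi(\underline h,0)+v(y-\eta\underline w)$ for all $y$. Taking $V=v$ in (10) gives
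$$\Phi(0,0)-\Phi(\underline h,0)\ge(v^2/2-\eta)\,\underline w.$$
Convexity gives $\Phi(\underline h,y)\le\Phi(\underline h,0)+yu(\underline h,y)$. Taking $V=U$ in (10) and using (9), we find
$$\Phi(0,0)-\Phi(\underline h,0)\le\sqrt{\underline h}+\tfrac12\underline w\,\Gamma(\underline h).$$
By condition 3 and (17), $\sqrt{\underline h}\le\eta\underline w$. With $d=(a+b)/2$, it follows that
$$\Gamma(\underline h)\ge v^2-4\eta\ge a-6\eta\ge d.$$

*Step 5: a better sequence.* Put $\hat q=q\vee d$. For $\ell\le k$ we have $s_\ell q^\eta_\ell\ge\underline h$. Monotonicity of $\psi$ and (11), applied at $q^\eta$, give
$$\psi(\hat q)-\psi(q)\ge\frac d2\sum_{\ell\le k}\delta_\ell s_\ell(\hat q_\ell-q^\eta_\ell)\ge\frac d2\sum_\ell\delta_\ell s_\ell(\hat q_\ell-q_\ell)-\eta D.$$
The last step uses $D_{k+1}<\eta D$ and $\sum\delta_\ell s_\ell(q_\ell^\eta-q_\ell)\le\eta D$. Therefore
$$\mathcal P(\hat q)-\mathcal P(q)\ge\frac14\sum_\ell\delta_\ell s_\ell(d-q_\ell)_+^2-\eta D\ge\Big(\frac{(a-b)^2}{16}-\eta\Big)D>0.$$
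This contradicts the optimality of $q$. ∎

### 5.2. Stability

Condition 2 asks that $u(H,\cdot)$ be close to a step function. In Appendix C we show that this is automatic for an equilibrium with permanent memory.

**Lemma 6.** *Let $q$ be an equilibrium with $q_\infty>0$. For all $\varepsilon>0$ and $0<\alpha'<\sqrt{q_\infty}$, there are arbitrarily small $H>0$ with $u(H,\varepsilon w(H))>\alpha'$.*

**Proposition 2.** *Fix the ratios $m_\ell$. Suppose that the sequences $\beta^j\omega^j$ converge in $\ell^1$. Suppose also that they all dominate, term by term, the sequence $\beta\omega$ of one infinite hierarchy whose constant $\kappa$ is $\underline\kappa$. If corresponding equilibria $q^j$ converge coordinatewise to $q$, and $q_\infty>\underline\kappa$, then $q^j_\infty\to q_\infty$.*

*Proof.* The limit $q$ is an equilibrium. Fix $\underline\kappa<b<a<q_\infty$ and take $\varepsilon$ from Lemma 5. Since $\underline\kappa/\sqrt b<\sqrt b$, Lemma 4(a) gives condition 3 for the dominated hierarchy when $H$ is small. The condition then holds for every $j$, because $W_b$ increases with the weights.

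As $W_b\ge bw$, Lemma 6 lets us choose such an $H$ for which condition 2 holds strictly for $q$. Only finitely many levels enter $u(H,\cdot)$ and condition 1, and $W_b^j(H)$ converges. Conditions 1 and 2 therefore hold for $q^j$ when $j$ is large, so $q^j_\infty\ge b$. Now let $b\uparrow q_\infty$ and use upper semicontinuity. ∎

### 5.3. The Phase Diagram

Let $T_c$ be the supremum of the temperatures at which some equilibrium has permanent memory, with $T_c=0$ if there are none. The condition $G_1\ge1$ gives $T_c\le\sum_\ell\omega_\ell$.

**Theorem 3.** *Consider an infinite hierarchy, so that $m_\ell>1$, $M_\ell\to\infty$ and $\sum\omega_\ell<\infty$.*

*(a) If $T_\star=0$, only finitely many levels are frozen at each $T>0$. If $T_\star>0$, then $T_c>0$, and $q_\infty\to1$ as $T\to0$. The second case occurs exactly when*
$$\sum_\ell(1-1/m_\ell)\,e^{-cG_\ell}<\infty\quad\text{for some }c>0. \tag{18}$$

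*(b) If $0<T_\star<\infty$, then $q_\infty\ge\sqrt{T_c/T_\star}$ for $T<T_c$, while only finitely many levels are frozen at each $T>T_c$.*

*(c) If $0<T_\star\le\infty$ and the equilibrium at $T_c$ is unique, then*
$$\lim_{T\uparrow T_c}q_\infty(T)=q_\infty(T_c)=\sqrt{T_c/T_\star}. \tag{19}$$
*If in addition $T_\star<\infty$, the number of frozen levels diverges as $T\downarrow T_c$.*

*Proof.* (a) The first assertion is contained in Theorem 2. Suppose that $T_\star>0$, fix $0<b<a<1$, and take $H=s_1$ in Lemma 5. Condition 1 is vacuous. Condition 2 holds for small $T$, because $u(H,y)=\tanh y$ and $W_b(H)\ge s_1\to\infty$.

For condition 3, take both suprema over all $h>0$. They are finite by Lemma 4(a) and $W_b(h)\ge h$. The scaling $W^{(T)}(s)=W^{(1)}(Ts)/T$ shows that they are proportional to $\sqrt T$, the second in distribution. Thus $q_\infty\ge b$ for small $T$.

Condition (18) does not depend on $T$, since $G_\ell\propto1/T$. It implies $T_\star>0$ by Lemma 4(b). Conversely, at a temperature where all levels are frozen, (13) gives (18) with $c=3$.

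(b) By Lemma 3, every equilibrium below $T_c$ has permanent memory. Apply (16) just below $T_c$ and use monotonicity. Above $T_c$ we have $q_\infty=0<\kappa$, so Theorem 2 shows that some $q_\ell$ vanishes.

(c) By uniqueness, equilibria converge coordinatewise to $q(T_c)$ as $T\to T_c$. Monotonicity and upper semicontinuity give the first equality in (19). Theorem 2 then gives $q_\infty(T_c)\ge\kappa(T_c)$.

Suppose that this inequality is strict. Choose $T^+>T_c$ with $\kappa(T^+)<q_\infty(T_c)$, and use the hierarchy at $T^+$ as the dominated one in Proposition 2. We obtain permanent memory slightly above $T_c$, which is impossible.

Finally, if $T_\star<\infty$, then $q_\ell(T)\to q_\ell(T_c)>0$ for each fixed $\ell$. ∎

## 6. The Geometric Hierarchy: $m_\ell=m$

### 6.1. General Properties

Let $T_\ell=Tm^{-\ell}$ with $m>1$. For the scale-invariant weights $\omega_\ell=\gamma m^{-\ell}$, every $G_\ell$ equals $G=\gamma/((m-1)T)$. By Theorem 1, at most $\frac m{m-1}Ge^{2G}$ levels can be frozen.

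The borderline lies one logarithm higher. If $\omega_\ell\sim\gamma m^{-\ell}\log\ell$, then
$$\mathcal E(M_\ell)=2m^\ell\sum_{i\ge1}\omega_{\ell+i}(1-m^{-i})\sim\frac{2m\gamma}{m^2-1}\log\ell.$$
Between consecutive $M_\ell$ the function $\mathcal E$ is concave, so it is at least the smaller endpoint value. Also, $\mathcal E\le\lambda\mathcal E(M_\ell)$ on $[M_\ell,\lambda M_\ell]$ for every $\lambda>1$. Comparing (15) with the series $\sum\ell^{-c}$ gives
$$T_\star=\frac{2m\gamma}{m^2-1}. \tag{20}$$
By monotonicity in the weights, $T_\star=0$ if $m^\ell\omega_\ell/\log\ell\to0$, and $T_\star=\infty$ if this ratio tends to infinity.

### 6.2. Hierarchies Which Attain the Bound

**Theorem 4.** *For every $m>1$ and $0<\rho<1$, there is an infinite hierarchy with $m_\ell=m$ and $\omega_\ell\sim\gamma m^{-\ell}\log\ell$, for some $\gamma\in(0,\infty)$, whose equilibrium at $T_c$ is unique and satisfies*
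$$q_\infty(T_c)=\sqrt{T_c/T_\star}>\rho.$$

*Proof.* Put $T=1$ and $\omega_\ell=\gamma_\ell m^{-\ell}\log(\ell+1)$. If $\gamma_\ell\to\gamma_\infty$, then $\kappa^2=(m^2-1)/(2m\gamma_\infty)$ by (20). Call $(\gamma_\ell)$ *good* if it is positive, nonincreasing and eventually constant, and has a unique equilibrium, with $q_\infty>\kappa$.

Multiplying all weights by a constant amounts to changing the temperature. By Theorem 3(a) and Lemma 3, some large constant sequence $\gamma^0$ is therefore good and has $q^0_\infty>\rho$.

Given a good sequence $\gamma^j$ with $q^j_\infty>\rho$, choose $k$ such that
$$\max\{\kappa^j,\ \rho,\ q^j_\infty-2^{-j}\}<k<q^j_\infty.$$
Lower all entries beyond an index $n$ to the constant which gives $\kappa=k$. Then multiply the sequence by a factor $\lambda_n\ge1$ which makes the equilibrium unique, with $\lambda_n\to1$.

As $n\to\infty$, the weights converge in $\ell^1$ to those of $\gamma^j$, the equilibria converge to $q^j$, and $\kappa\to k$. Proposition 2 applies with $\underline\kappa=k$, so $q_\infty\to q^j_\infty$. For large $n$ we obtain a good sequence $\gamma^{j+1}$, with weights as close as we please to the previous ones, such that
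$$\gamma^{j+1}_\ell\le(1+2^{-j})\gamma^j_\ell,\qquad \max\{\kappa^j,\rho\}<\kappa^{j+1}<q^{j+1}_\infty<\kappa^{j+1}+2^{-j}.$$

By uniqueness and upper semicontinuity, there is a closed $\ell^1$ ball about the new weights in which every equilibrium has two properties. It is within $2^{-j}$ of $q^{j+1}$ in its first $j$ coordinates, and it satisfies $q_\infty<\kappa^{j+1}+2^{-j}$. We take these balls nested, with radii tending to zero.

The limiting sequence $(\gamma_\ell)$ is nonincreasing and bounded below by $(m^2-1)/2m$. Its weights lie in every ball, so its equilibrium is unique and equals $\lim_jq^j$. Put $k_*=\lim_j\kappa^j>\rho$. The balls give $q_\infty\le k_*$, and $q^j_\ell>\kappa^j$ gives $q_\infty\ge k_*$.

Moreover, $\gamma_\infty\le\gamma^j_\infty\prod_{i\ge j}(1+2^{-i})$ for every $j$, so $\kappa\ge k_*$. Theorem 2 now gives $q_\infty=\kappa=k_*$.

For $T>1$, Lemma 3 gives $q_\infty(T)\le\kappa(1)<\kappa(T)$. Theorem 2 then excludes permanent memory, so $T_c=1$. ∎

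Thus neither (16) nor its consequence $T_c\le T_\star$ can be improved by a constant factor. By Theorem 3, these hierarchies pass through infinitely many of the phases $SG_n$ as $T\downarrow T_c$. Every fixed overlap $q_\ell$ is continuous at $T_c$, while their limit $q_\infty$ jumps.

## 7. Discussion

We have determined how far the sequence of phases of [1] extends when slower levels are colder. For an infinite hierarchy, condition (18) separates two behaviours. If it fails, (13) bounds the number of frozen levels at each temperature, uniformly over all truncations. If it holds, sufficient cooling freezes every level and produces permanent memory. When $0<T_\star<\infty$, the overlaps either vanish at a finite level or stay at least $\sqrt{T/T_\star}$ at all levels.

Three limitations remain. The exact jump (19) assumes a unique equilibrium at $T_c$. This holds whenever the free energy has no corner there, and in the examples of Theorem 4, but we have not characterised the hierarchies for which it holds. We have not treated sequences containing ratios $m_\ell<1$, where replica symmetry may break. Finally, our results concern the adiabatic stationary state, and do not estimate the separation of time-scales needed to reach it.

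## Appendix A. The Thermodynamic Limit

We prove Proposition 1, using Guerra's interpolation [16] and the adaptive version of Barbier and Macris [17]. Constants may depend on the fixed finite hierarchy.

**Derivatives.** Count the neurons as level $0$, and write $V_k=\mathbb E[V\mid\text{levels}\ge k]$ in the stationary state. Add $\lambda V$ to the exponent in $F_0$. By induction in (2), the first two derivatives of $F_L$ at $\lambda=0$ are
$$\mathbb EV\qquad\text{and}\qquad\mathcal C(V)=\sum_{k=0}^LM_k\,\mathbb E(V_k-V_{k+1})^2\ge\operatorname{Var}V. \tag{A1}$$
The same formulas hold conditionally for the intermediate $F_\ell$.

Allow each pair to carry an independent Gaussian of variance $v_{ij,k}$ at every level $k$. The heat equation and (A1) give
$$\frac{\partial F_L}{\partial v_{ij,k}}=\frac12\Big(1+\sum_{\ell\le k}\delta_\ell\langle\sigma_i\sigma_j\sigma_i'\sigma_j'\rangle_\ell\Big). \tag{A2}$$
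Derivatives of any fixed order in a single coupling are iterated cumulants of bounded variables. By the heat equation, second derivatives in the variances of a single pair are thus bounded uniformly in $N$.

Replacing the random variances of one pair by their means $t_k/N$ therefore changes $\overline{F_L}$ by $O(N^{-2})$. Doing so for all pairs changes it by $O(1)$, so we may work with these deterministic variances.

**Lower bound.** Multiply the coupling variances by $t\in[0,1]$. At level $\ell$, add independent Gaussian fields of variance $h_\ell-h_{\ell+1}$, where $h_{L+1}=0$. Put
$$\phi(t,h)=F_L/N-ts_1/4-h_1/2,\qquad r_\ell=\langle R\rangle_\ell.$$
Then $1\ge r_1\ge\dots\ge r_L\ge0$ and $\phi(0,h)=\Phi(0,0)$. By (A2) and its analogue for fields,
$$\partial_t\phi=\tfrac14\sum_\ell\delta_\ell s_\ell\langle R^2\rangle_\ell+O(N^{-1}),\qquad\partial_{h_\ell}\phi=\tfrac12\delta_\ell r_\ell. \tag{A3}$$
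Integrate along $h_\ell=(1-t)s_\ell q_\ell$ and use $R^2-2q_\ell R\ge-q_\ell^2$. This gives $\phi(1,0)\ge\mathcal P(q)-O(N^{-1})$.

**Fluctuations.** Regard $\Psi=F_{\ell-1}-Nh_1/2$ as a function of the total field from the levels $\ge\ell$. Put $\mathbf a=\nabla\Psi$, $A=\nabla^2\Psi$ and $V=|\mathbf a|^2$. Then $\mathbb EV=Nr_\ell$ and
$$\partial_{h_\ell}\Psi=-\tfrac12(\Delta\Psi+M_{\ell-1}V).$$
Replace $\Psi$ by $\Psi_\lambda=\Psi+\lambda V$. The $h_\ell$-derivative of the resulting free energy is the tilted mean of
$$\partial_{h_\ell}\Psi_\lambda+\tfrac12\Delta\Psi_\lambda+\tfrac12M_\ell|\nabla\Psi_\lambda|^2,$$
and at $\lambda=0$ this expression equals $\delta_\ell V/2$. Differentiating the mean in $\lambda$ gives
$$\begin{aligned}N\partial_{h_\ell}r_\ell&=\mathbb E\big(\partial_{h_\ell}+\tfrac12\Delta+M_\ell\,\mathbf a\cdot\nabla\big)V+\tfrac12\delta_\ell\,\mathcal C(V)\\&=\mathbb E\big[\operatorname{tr}A^2+2\delta_\ell\,\mathbf a\cdot A\mathbf a\big]+\tfrac12\delta_\ell\,\mathcal C(V).\end{aligned}$$
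Let $C$ be the covariance matrix of $\sigma$ given the levels $\ge\ell$. By (A1), $A\ge C\ge0$. Since
$$N^2\operatorname{Var}_\ell R=\mathbb E[\operatorname{tr}C^2+2\,\mathbf a\cdot C\mathbf a]+\operatorname{Var}V,$$
we conclude that
$$\partial_{h_\ell}r_\ell\ge\min(1,\delta_\ell/2)\,N\operatorname{Var}_\ell R. \tag{A4}$$

**Upper bound.** Solve $\dot h_\ell(\tau)=s_\ell r_\ell(1-\tau,h(\tau))$ on $[0,1]$, starting from $h(0)=e$ with $\varepsilon>e_1>\dots>e_L>0$. The gaps $h_\ell-h_{\ell+1}$ do not decrease along this flow.

The map $e\mapsto h(1)$ is injective and has bounded image. By Liouville's formula, its Jacobian is $\exp\int_0^1\sum_\ell s_\ell\,\partial_{h_\ell}r_\ell\,d\tau$. For some $e$, therefore, (A4) gives
$$\int_0^1\sum_\ell\operatorname{Var}_\ell R\,d\tau\le C_\varepsilon/N.$$
Put $q_\ell=\int_0^1r_\ell\,d\tau$. By (A3) and Jensen's inequality,
$$\phi(1,e)\le\phi(0,h(1))-\tfrac14\sum_\ell\delta_\ell s_\ell\int_0^1r_\ell^2\,d\tau+\frac{C'_\varepsilon}N\le\mathcal P(q)+O(\varepsilon)+\frac{C'_\varepsilon}N.$$
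Letting $N\to\infty$ and then $\varepsilon\to0$ proves the free energy formula.

**Overlaps.** The function $\overline{F_L}$ is convex in each $\sqrt{t_k}$, so its derivative converges wherever the limit is differentiable. If the equilibrium is unique, the envelope theorem and (12) show that the limit has $t_k$-derivative $\frac14(1+\sum_{\ell\le k}\delta_\ell q_\ell^2)$.

The right side of (A2) depends on the allocation of the pair $ij$ only through a term $O(N^{-1})$. In the original model, the $t_k$-derivative of $\overline{F_L}/N$ is therefore $\frac14(1+\sum_{\ell\le k}\delta_\ell\overline{\langle R^2\rangle_\ell})+O(N^{-1})$. Taking differences in $k$ completes the proof. ∎

## Appendix B. The Integral Test

We prove Lemma 4. By Brownian scaling and symmetry, we may take $b=1$ and the plus sign. Put
$$D(M)=\sum_kt_k(M_k-M)_+,\qquad g(M)=2MD(M)=\mathcal E(M)/T.$$
For $M\ge1$ we have $D(M)=\max_s(W(s)-Ms)$.

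**(a)** Fix $\lambda>1$. Since $g(M)/M$ is nonincreasing, the series $\sum_je^{-cg(\lambda^j)}$ converges for $c>\lambda\kappa^2$ and diverges for $c<\kappa^2/\lambda$.

If $W$ has a slope in $[\lambda^{j-1},\lambda^j]$ at $s$, then $W(s)\ge\lambda^{j-1}s+D(\lambda^j)$. The probability that $B$ ever exceeds $c$ times this line is $e^{-c^2g(\lambda^j)/\lambda}$, which is summable for $c>\lambda\kappa$. The slope of $W$ diverges at zero, so the Borel–Cantelli lemma gives $\limsup B_s/W(s)\le\lambda\kappa$.

For the converse, put $r_j=D(\lambda^j)/\lambda^j$. Then $W(r_j)\le2D(\lambda^j)$, and
$$W(r_j)^2/(2r_j)\le g(\lambda^j),\qquad r_{j+K}\le\lambda^{-K}r_j.$$
Choose $K$ with $(1-\lambda^{-K})^{-1}<\lambda$. The event $B_{r_j}-B_{r_{j+K}}\ge cW(r_j)$ has probability at least a constant times $e^{-\lambda c^2g(\lambda^j)}$. For $0<c<\kappa/\lambda$, these probabilities have infinite sum along some residue class modulo $K$. Along that class the events are independent, so infinitely many of them occur.

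Consider the first one to occur after a given index. Its selection is independent of the corresponding $B_{r_{j+K}}$, which is nonnegative with probability $1/2$. Thus $\limsup B_s/W(s)\ge c$ with probability at least $1/2$, and hence almost surely by Blumenthal's law. Now let $\lambda\downarrow1$.

Along any fixed sequence $s\to0$, $\limsup B_s/\sqrt s=\infty$ almost surely. So $\kappa<\infty$ forces $W(s)/\sqrt s\to\infty$.

**(b)** Consider the levels $k\ge\ell$ with $M_{k-1}\le2M_{\ell-1}$. They satisfy $G_k\le2G_\ell$, and their values of $1-1/m_k$ sum to at least $1-\prod m_k^{-1}\ge1/2$. Convergence of the series therefore forces $G_\ell\to\infty$.

For $2M=vM_{\ell-1}$ with $1\le v\le m_\ell$, we have $D(M)\ge W(s_\ell)/2$, and hence $2g(M)\ge vG_\ell$. Once $cG_\ell\ge1$,
$$\int_{M_{\ell-1}/2}^{M_\ell/2}e^{-2cg(M)}\frac{dM}M\le e^{-cG_\ell}\int_1^{m_\ell}\frac{dv}{v^2}=\Big(1-\frac1{m_\ell}\Big)e^{-cG_\ell}.$$
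Summing over $\ell$ gives $T_\star\ge T/2c$. ∎

## Appendix C. Formation of a Step

We prove Lemma 6. Here $\alpha^2=q_\infty>0$, so $\kappa<\infty$ by Theorem 2. Since $w\ge W_{q_\infty}$, we have $\sqrt h=o(w(h))$. By Lemma 2, $X_h/w(h)\to\alpha$ in $L^2$.

There are infinitely many levels with $D_\ell\ge M_{\ell-1}s_\ell$. Otherwise $W(s)<2sW'(s)$ near zero, so that $W(s)/\sqrt s$ would be increasing there, contrary to Lemma 4(a). At these levels, $w_\ell:=w(h_\ell)\le2D_\ell$.

Along a subsequence of them, the concave functions $v\mapsto u(h_\ell,vw_\ell)$ converge locally uniformly on $(0,\infty)$. The limit $f$ is nonnegative, nondecreasing and concave. Lemma 2 gives $f(\alpha)=\alpha$, and (10) with $V=U$ gives
$$\frac{\Phi(0,0)-\Phi(h_\ell,0)}{w_\ell}\to\int_0^\alpha(f(v)-v)\,dv.$$

Compare $q$ with the sequence $\tilde q$ obtained by setting all entries from $\ell$ onwards to zero. The two solutions of (4) agree for $h\ge h_\ell$, and $\partial_h\tilde\Phi\le0$. Hence $\psi(\tilde q)\ge\Phi(h_\ell,0)$. The optimality of $q$ gives
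$$\Phi(0,0)-\Phi(h_\ell,0)\ge\tfrac14\alpha^4D_\ell\ge\tfrac18\alpha^4w_\ell.$$
The integral above is thus positive. By concavity, $f(v)>v$ throughout $(0,\alpha)$.

Choose $\theta\in(0,1)$ with $(1-\theta)f(\alpha')\ge\alpha'$. Define $H_\ell$ by $w(H_\ell)=\theta w_\ell$, and put $y_\ell=\varepsilon\theta w_\ell$. Pass to a further subsequence along which $u(H_\ell,y_\ell)$ converges, to $p$ say.

Start a solution $Y$ of (7) at $(H_\ell,y_\ell)$. Its drift is nonnegative while $Y\ge0$, and $\sqrt{h_\ell}=o(y_\ell)$. With probability tending to one, therefore, $Y$ stays above $y_\ell/2$ until time $h_\ell$.

In that region concavity gives $u'\le2/y_\ell$. The martingale $u(h,Y_h)$, stopped on leaving the region, thus has quadratic variation at most $4h_\ell/y_\ell^2\to0$. It follows that $u(h,Y_h)\to p$ uniformly on $[H_\ell,h_\ell]$, in probability. Consequently
$$Y_{h_\ell}/w_\ell\to z:=\varepsilon\theta+(1-\theta)p,\qquad p=f(z).$$
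If $z<\alpha'$, concavity gives $p\ge zf(\alpha')/\alpha'\ge z/(1-\theta)>p$, which is absurd. So $z\ge\alpha'$, and $p\ge f(\alpha')>\alpha'$. For large $\ell$ in the subsequence, $H=H_\ell$ has the required property. ∎
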